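# R-superlinear convergence of the Levenberg–Marquardt method by damping alone at overshooting stationary points, under an error bound condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the Levenberg–Marquardt (LM) iteration can converge on nonzero-residue least-squares problems when only its positive scalar parameter may be chosen. We assume that the residual function is $C^2$ and that the gradient provides a local error bound with constant $\omega$. The size of the residue and the rank of the Jacobian $J$ are unrestricted, and stationary points may be non-isolated. We give a rule for the LM parameter that uses one evaluation of the residue and of $J$ per iteration.

Near any local minimizer, the rule converges with R-factor at most $\sigma_-/(\sigma_-+\omega)$, where $\sigma_-$ is the norm of the negative part of the second-order term $S$ at the limit. No choice of positive parameters has a better worst-case factor. Near *overshooting* stationary points, convergence is R-superlinear, with R-order greater than one if the Hessian is Lipschitz. These include all stationary points with $S\succ0$, all minimizers with $S\not\preceq J^TJ$ that satisfy an irreducibility condition, and some saddle points. The rule solves a nonconvex auxiliary problem and, if the Hessian is not Lipschitz, needs a bound on its modulus of continuity.

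**Keywords.** Local convergence; Levenberg–Marquardt method; Nonzero residue; Error bound; Superlinear convergence; Matrix semigroups

## 1 Introduction

This paper concerns the local rates that the Levenberg–Marquardt (LM) method can reach on nonlinear least-squares (NLS) problems with nonzero residue. The iteration is the classical one, with matrix $J^TJ+\mu I$ and unit steps. The positive number $\mu$ is its only substitute for the second-order term $S$ of the Hessian.

With zero residue, a suitable $\mu$ gives quadratic convergence under an error bound [3, 4]. With nonzero residue, the classical linear rate requires a full-rank Jacobian and a small $S$ [2].

Behling, Gonçalves and Santos [1] replaced full rank by an error bound on the gradient, with constant $\omega$. Their Theorems 1 and 4 give linear convergence for constant and diminishing rank, respectively. Both require a bound $\sigma$ on $\|S\|$ with at least $2\sigma<\omega$. Their superlinear results, Theorems 2 and 3, have hypotheses that force $S=0$ on the nearby stationary set. They ask for an automatic tuning of $\mu$ with the best possible local rates.

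Later analyses cover singular scaling [6], parallel inexact steps [7] and a different error bound [5]. For $S\ne0$ they obtain linear rates under smallness conditions. Gonçalves and Santos [8] improve the linear rate on a class of problems with quadratic residues by using a sign-free spectral parameter. Linear convergence to minimizers under heavy damping belongs to the theory of descent methods [9, 10], but its factor deteriorates as $S$ grows. The established way to superlinear convergence is to put $S$, or a secant approximation of it, into the linear system [11, 12].

Under the error bound alone, we prove that the choice of $\mu$ removes the effect of the positive part of $S$ at every minimizer. The resulting factor $\sigma_-/(\sigma_-+\omega)$ is optimal in the worst case over all positive parameter sequences. At overshooting points, defined in Section 2, the effect of the negative part disappears too, and convergence is R-superlinear. This can happen at saddle points, although every LM step is a descent direction. Theorem 3 collects these results.

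For gradient steps on a quadratic, the iteration matrices commute. Schedules can then be designed through polynomials [13], and reciprocal eigenvalues give finite termination; see [14] for recent superlinear results. The linearized LM step is instead a forward–backward step, and its matrices need not commute. Bok and Altschuler [16] show that silver step sizes [15] improve the linear rate of such steps on strongly convex problems. Our main tool is an inertia argument that produces a product of LM iteration matrices that is exactly zero.

We borrow several ingredients. Elements of minimal rank are a standard device for matrix semigroups [19]. Our rate $\rho$ is a lower spectral radius [17, 18]. The recursive pattern in Lemma 4(c) also occurs in the silver schedule. The adaptive rule uses the optimism principle and the determinant potential of adaptive control, as in [20].

Section 2 states the assumptions, and Section 3 contains the auxiliary results. Section 4 treats periodic and adaptive parameters. Examples are given in Section 5 and conclusions in Section 6.

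## 2 Assumptions

Consider

$$\min_x\ f(x):=\tfrac12\|F(x)\|^2,$$

where $F:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable, with Jacobian $J$. Write

$$g=\nabla f=J^TF,\qquad A=J^TJ,\qquad S=\sum_{i=1}^mF_i\nabla^2F_i,\qquad H=\nabla^2f=A+S .$$

Let $X^*=\{x: g(x)=0\}$ and $\sigma_-(z)=\max\{0,-\lambda_{\min}(S(z))\}$. The LM iteration is

$$(A_k+\mu_kI)d_k=-g_k,\qquad x_{k+1}=x_k+d_k,\qquad \mu_k>0, \tag{1}$$

where $A_k=A(x_k)$ and $g_k=g(x_k)$. We put $y_k=g_{k+1}-g_k$. Norms are Euclidean and balls $B(x,r)$ are closed. The R-factor of a sequence $x_k\to z$ is $\limsup_k\|x_k-z\|^{1/k}$. Convergence is R-superlinear when this factor is zero.

Fix $x_*\in X^*$. The first assumption is the error bound of [1].

**Assumption 1 (A1).** There are $r,\omega>0$ such that $\omega\operatorname{dist}(x,X^*)\le\|g(x)\|$ for all $x\in B(x_*,r)$.

Let $L\ge1$ be a bound for $\|H\|$ and a Lipschitz constant for $A$ on $B(x_*,r)$. Define

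$$\varphi(t)=t+\max\{\|H(x)-H(y)\|: x,y\in B(x_*,r),\ \|x-y\|\le t\}.$$

This function is nondecreasing and tends to zero with $t$.

A *schedule* is a list $w=(\nu_1,\dots,\nu_N)$ of positive numbers, of length $|w|=N\ge1$. Its reversal is $w^\sharp$. For matrices $A\succeq0$ and $W$, put

$$\Pi_w(A,W)=\big(I-W(A+\nu_NI)^{-1}\big)\cdots\big(I-W(A+\nu_1I)^{-1}\big).$$

For $z\in X^*$, the range $R_z$ of $H(z)$ is invariant under $\Pi_w(A(z),H(z))$. We denote the restriction to $R_z$ by $M_z(w)$. In particular,

$$M_z(\mu)=\big(I-H(z)(A(z)+\mu I)^{-1}\big)\big|_{R_z}$$

is the linearized action of one LM step on the gradient. Its eigenvalues are real, by Lemma 2. The best factor that prescribed parameters can guarantee for the linearized iteration is

$$\rho(z)=\inf_w\|M_z(w)\|^{1/|w|}.$$

A schedule *annihilates at $z$* if $M_z(w)=0$. When $R_z=\{0\}$, every schedule does.

Our main theorem uses either of the next two assumptions.

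**Assumption 2 (A2).** $H(x_*)\succeq0$.

A subspace $V\subset R_z$ is called *invariant* if $M_z(\mu)V\subset V$ for all $\mu>0$. We call $z$ *overshooting* if, for every invariant $V\neq\{0\}$, there is $\mu>0$ such that the eigenvalues of largest modulus of $M_z(\mu)|_V$ are negative.

**Assumption 3 (A3).** The point $x_*$ is overshooting.

Lemma 5 gives checkable sufficient conditions for A3.

**Remark 1.** A2 holds at every local minimizer, and under the hypotheses of each theorem of [1]. Indeed, letting $x\to z$ in the condition $\|(J(x)-J(z))^TF(z)\|\le\sigma\|x-z\|$ of [1] gives $\|S(z)\|\le\sigma$. A larger exponent on the right gives $S(z)=0$. If $\sigma<\omega$, then $H(x_*)\succ-\omega I$, and Lemma 1(a) yields A2.

## 3 Auxiliary results

We begin with two consequences of the error bound. Part (a) is essentially known; compare [10, 21].

**Lemma 1.** *Let A1 hold and let $z\in X^*\cap B(x_*,r/2)$.*

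*(a) The nonzero eigenvalues of $H(z)$ have modulus at least $\omega$. Hence $H(z)$ and $H(x_*)$ have the same inertia if $z$ is close to $x_*$.*

*(b) For each schedule $w$ there is $C$ such that, for $0<t\le r/4$ and $x,y\in B(z,t)$,*

$$\|\Pi_w(A(x),H(y))\,g(x)\|\le\big(\|M_z(w)\|+C\varphi(2t)\big)\|g(x)\|.$$

**Proof.** Let $\bar x$ denote a point of $X^*$ nearest to $x$. Then $\|\bar x-z\|\le2\|x-z\|$.

(a) Let $H(z)v=\xi v$ with $\|v\|=1$ and $\xi\ne0$. Take $x=z+tv$ with $t\downarrow0$. From

$$0=v^Tg(\bar x)=\xi v^T(\bar x-z)+o(t)$$

we get $\|x-\bar x\|\ge v^T(x-\bar x)=t+o(t)$. Since $\|g(x)\|=|\xi|t+o(t)$, A1 gives $|\xi|\ge\omega$. The statement on inertia follows from the continuity of eigenvalues.

(b) The vector $u=H(z)(x-\bar x)$ belongs to $R_z$, and

$$\|g(x)-u\|\le\varphi(2t)\|x-\bar x\|\le\varphi(2t)\|g(x)\|/\omega .$$

This proves the estimate for $\Pi_w(A(z),H(z))\,g(x)$. The map $\Pi_w$ is Lipschitz on $\{A\succeq0,\ \|W\|\le L\}$. Moreover, $\|A(x)-A(z)\|\le L\varphi(2t)$ and $\|H(y)-H(z)\|\le\varphi(2t)$. The claim follows by increasing $C$. □

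We next study the linearized iteration at a fixed $z\in X^*$, omitting $z$ where convenient. Let $H^+$ be the pseudo-inverse of $H$, and set $M(\infty)=I$. For $u,v\in R_z$ and $\nu\in(0,\infty]$, define

$$[u,v]=u^TH^+v,\qquad b_\nu(u,v)=[u,M(\nu)v].$$

The form $[\cdot,\cdot]$ is symmetric and nondegenerate, but it may be indefinite. The form $b_\nu$ depends continuously on $\nu\in(0,\infty]$.

Call $\mu>0$ *regular* if no two eigenvalues of $M(\mu)$, equal or not, sum to zero. In that case the eigenvalues are nonzero, and distinct eigenvalues have distinct moduli.

**Lemma 2.** *(a) Each $b_\nu$ is symmetric. Its restriction to the range of $M(w)$ has the same rank as $M(w^\sharp)M(\nu)M(w)$.*

*(b) For $0<\mu<\infty$, the map $M(\mu)$ is diagonalizable with real eigenvalues $\lambda\neq1$. Its eigenspaces are $[\cdot,\cdot]$-orthogonal. On each of them, $[\cdot,\cdot]$ is definite with the sign of $1-\lambda$.*

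*(c) All but finitely many $\mu>0$ are regular.*

**Proof.** For $u,v\in R_z$ we have

$$[u,M(\mu)v]=[u,v]-u^T(A+\mu I)^{-1}v. \tag{2}$$

(a) By (2), $M(\mu)$ is self-adjoint for $[\cdot,\cdot]$. Thus $b_\nu$ is symmetric, and

$$b_\nu(M(w)u,M(w)v)=[u,M(w^\sharp)M(\nu)M(w)v].$$

The rank statement follows because $[\cdot,\cdot]$ is nondegenerate.

(b) The map $M(\mu)$ is also self-adjoint for the inner product $u^T(A+\mu I)^{-1}v$. It is therefore diagonalizable over $\mathbb R$, with eigenspaces orthogonal in that inner product. If $M(\mu)v=\lambda v$, then (2) becomes

$$(1-\lambda)[u,v]=u^T(A+\mu I)^{-1}v\qquad\text{for all }u\in R_z. \tag{3}$$

This gives the remaining claims.

(c) The product $\prod_{i,j}(\lambda_i+\lambda_j)=\det(M(\mu)\otimes I+I\otimes M(\mu))$ is a rational function of $\mu$. Its limit at infinity is nonzero. □

The following lemma is the core of the analysis.

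**Lemma 3.** *Let $M(w)$ have the least rank among all schedules, let $U$ be its range, and let $\mu$ be regular. Expand any nonzero $u\in U$ along the eigenspaces of $M(\mu)$. Among the eigenvalues that occur in this expansion, the one of largest modulus is positive.*

**Proof.** Let $p_0\ge1$ be the least rank, and let $\mathcal U$ be the family of ranges of all products $M(w')$ of rank $p_0$. Appending parameters to a schedule cannot increase the rank. Hence

$$M(\nu)U'\in\mathcal U\qquad\text{for all }U'\in\mathcal U,\ \nu>0. \tag{4}$$

By Lemma 2(a) and the minimality of $p_0$, the form $b_\nu$ is nondegenerate on each $U'\in\mathcal U$, for every $\nu\in(0,\infty]$. By continuity,

$$\text{the inertia of } b_\nu \text{ on } U' \text{ does not depend on } \nu\in(0,\infty]. \tag{5}$$

Write $M=M(\mu)$. Let its distinct eigenvalues satisfy $0<|\lambda_1|<\dots<|\lambda_h|$, with eigenspaces $E_1,\dots,E_h$. Put $U_0=\{0\}$ and $U_j=U\cap(E_1\oplus\dots\oplus E_j)$.

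Build a basis $u_1,\dots,u_{p_0}$ of $U$ by extending a basis of $U_{j-1}$ to one of $U_j$, for $j=1,\dots,h$. If $u_i$ is added at step $j$, let $\theta_i=\lambda_j$ and let $v_i$ be the component of $u_i$ in $E_j$. The vectors $v_i$ from step $j$ are independent, since otherwise a nontrivial combination of the added vectors would lie in $U_{j-1}$. Thus all the $v_i$ are independent.

The vectors $\theta_i^{-k}M^ku_i$ form a basis of $M^kU\in\mathcal U$, and they converge to the $v_i$ as $k\to\infty$. In this basis, the matrices of $b_\infty$ and $b_\mu$ converge to

$$G=\big([v_i,v_j]\big)_{i,j}\qquad\text{and}\qquad G'=\big(\theta_j[v_i,v_j]\big)_{i,j}.$$

By Lemma 2(b), both limits are block diagonal with definite blocks, and so they are nonsingular. Their numbers of positive eigenvalues are

$$\#\{i:\theta_i<1\}\qquad\text{and}\qquad\#\{i:0<\theta_i<1\}.$$

Applying (5) to $M^kU$ for large $k$ shows that these numbers agree. Therefore every $\theta_i$ is positive.

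Finally, given $u\in U\setminus\{0\}$, let $j$ be the least index with $u\in U_j$. Then $\lambda_j$ is the eigenvalue in the statement. Since $U_j\ne U_{j-1}$, it is one of the $\theta_i$. □

**Lemma 4.** *Let A1 hold and let $z\in X^*\cap B(x_*,r/2)$.*

*(a) If $H(z)\succeq0$, then $\rho(z)\le\sigma_-(z)/(\sigma_-(z)+\omega)$.*

*(b) If $z$ is overshooting, then some schedule annihilates at $z$.*

*(c) Let $p=\operatorname{rank}H(z)\ge1$. If all eigenvalues of $M_z(a)$ are negative for some $a>0$, then some schedule of length at most $2^p-1$ annihilates at $z$.*

**Proof.** Let $P=M(w)$ have least rank.

(a) Take a regular $\mu$ and put $c=\sigma_-(z)+\mu$. Then $0\prec A+\mu I\preceq H+cI$. For an eigenpair $(\lambda,v)$ of $M(\mu)$, identity (3) and Lemma 1(a) give

$$(1-\lambda)[v,v]\ge v^T(H+cI)^{-1}v\ge\frac{\omega}{\omega+c}[v,v].$$

Since $[v,v]>0$, we get $\lambda\le\beta:=c/(c+\omega)$.

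By Lemma 3, vectors in the range of $P$ involve only eigenvalues in $[-\beta,\beta]$. Hence $\|M(\mu)^kP\|\le C\beta^k$ for a constant $C$, and $\rho(z)\le(C\beta^k)^{1/(k+|w|)}$. Let $k\to\infty$, and then let $\mu\downarrow0$ through regular values.

(b) Suppose that $P\ne0$. By (4), the span $V$ of the members of $\mathcal U$ is a nonzero invariant subspace. Choose $\mu$ for which the eigenvalue $\lambda$ of largest modulus of $M(\mu)|_V$ is negative, with $-\lambda$ not an eigenvalue on $V$. This property persists under small changes of $\mu$, so we may take $\mu$ regular.

Some vector $u$ in some member of $\mathcal U$ has a nonzero component for $\lambda$, because these vectors span $V$. All spectral components of $u$ lie in $V$. Thus $\lambda$ is the eigenvalue of largest modulus occurring in $u$, contrary to Lemma 3.

(c) By Lemma 2(b), $b_a$ is negative definite and $b_\infty$ is positive definite. On any nonzero subspace, therefore, $b_\nu$ is degenerate for some $\nu\in(a,\infty)$.

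Start with the empty list $w_0$ and $M(w_0)=I$. While $M(w_j)\ne0$, choose $\nu$ so that $b_\nu$ is degenerate on its range, and put

$$w_{j+1}=(w_j,\nu,w_j^\sharp).$$

By Lemma 2(a), the rank drops each time. The process ends at some $j\le p$, and $|w_j|=2^j-1$. □

We call $z$ *irreducible* if $\{0\}$ and $R_z$ are its only invariant subspaces.

**Lemma 5.** *(a) A point $z\in X^*$ is overshooting in each of the following cases:*

- *(i) all eigenvalues of $M_z(a)$ are negative for some $a>0$, as happens when $S(z)\succ0$;*
- *(ii) $H(z)\succeq0$, $S(z)\not\preceq A(z)$, and $z$ is irreducible.*

*(b) Under A1 and A3, all stationary points close to $x_*$ are overshooting.*

**Proof.** (a) In case (i) the definition holds with $\mu=a$. If $0<a<\lambda_{\min}(S)$, then $H\succ A+aI$. All eigenvalues of $H(A+aI)^{-1}$ then exceed one, so (i) applies.

In case (ii), take $v$ with $v^TSv>v^TAv$. For small $\mu>0$ we have $v^THv>2v^T(A+\mu I)v$. Thus $H(A+\mu I)^{-1}$ has an eigenvalue greater than two, whose eigenvectors lie in $R_z$. So $M(\mu)$ has an eigenvalue below $-1$. By Lemma 2(b), all its eigenvalues are below $1$, and those of largest modulus are therefore negative.

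(b) Suppose that stationary points $z_j\to x_*$ are not overshooting. Then there are invariant subspaces $V_j\ne\{0\}$ such that, for every $\mu>0$, the spectral radius of $M_{z_j}(\mu)|_{V_j}$ is one of its eigenvalues.

Along a subsequence, orthonormal bases of $V_j$ converge to an orthonormal basis of a subspace $V\neq\{0\}$. By Lemma 1(a), the projectors onto $R_{z_j}$ converge to the projector onto $R_{x_*}$. Hence $V\subset R_{x_*}$. Invariance and the spectral property both pass to the limit, which contradicts A3. □

**Remark 2.** Since $M(\mu)=I-H/\mu+HA/\mu^2+O(\mu^{-3})$, every invariant subspace is preserved by $H$ and $HA$. This gives two tests for irreducibility.

- It holds if $H$ is nonsingular and $A$ and $S$ have no common nontrivial invariant subspace.
- It holds if the nonzero eigenvalues of $H$ are simple and their eigenvectors $q_i$ satisfy $(Jq_i)^T(Jq_j)\ne0$ for $i\ne j$. Indeed, a nonzero invariant subspace is spanned by some of the $q_i$, and $HAq_i$ has a nonzero component along every other $q_j$.

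The last auxiliary result compares a finite run of (1) with a linear prediction. For an integer $\ell\ge L$, set

$$\kappa=(1+\ell^2)^\ell,\qquad K=\ell^7\kappa^3. \tag{6}$$

**Lemma 6.** *Run (1) from $x_k$ with a schedule $w$ of length $N\le\ell$ whose entries are at least $1/\ell$. Suppose that $B(x_k,K\|g_k\|)\subset B(x_*,r)$. Then*

$$\max_{k\le i\le k+N}\|g_i\|\le K\|g_k\|,\qquad \sum_{i=k}^{k+N-1}\|d_i\|\le K\|g_k\|.$$

*If also $\|W\|\le\ell$ and $\|Wd_i-y_i\|\le\varepsilon\|d_i\|$ for these steps, then*

$$\|g_{k+N}-\Pi_w(A_k,W)g_k\|\le K(\varepsilon+\|g_k\|)\|g_k\|. \tag{7}$$

**Proof.** We have $\|d_i\|\le\ell\|g_i\|$. While the iterates stay in $B(x_*,r)$, we also have $\|g_{i+1}\|\le(1+\ell^2)\|g_i\|$. By induction they do stay there, with $\|g_i\|\le\kappa\|g_k\|$ and $\sum\|d_i\|\le\ell^2\kappa\|g_k\|$.

Next, write $g_{i+1}=(I-W(A_k+\mu_iI)^{-1})g_i+e_i$, where

$$e_i=y_i-Wd_i+W\big[(A_k+\mu_iI)^{-1}-(A_i+\mu_iI)^{-1}\big]g_i .$$

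The bracket has norm at most $\ell^2L\|x_i-x_k\|\le\ell^5\kappa\|g_k\|$. Hence $\|e_i\|\le\ell^6\kappa^2(\varepsilon+\|g_k\|)\|g_k\|$. There are at most $\ell$ such errors, and the later factors amplify each by at most $\kappa$. This proves (7). □

## 4 Local convergence

We first consider parameters fixed in advance, and then a rule that finds suitable parameters from the iterates. Neither analysis distinguishes constant from diminishing rank.

### 4.1 Periodic parameters

**Theorem 1.** *Let A1 hold, and let $w$ be a schedule of length $N$ with $\|M_{x_*}(w)\|<\eta<1$. Let $\{\mu_k\}$ repeat $w$ periodically. If $x_0$ is close enough to $x_*$, then*

$$\|g_{(j+1)N}\|\le\eta\|g_{jN}\|\qquad\text{for all }j\ge0,$$

*and $\{x_k\}$ converges to a point of $X^*$ with R-factor at most $\eta^{1/N}$.*

*If, in addition, $H(x_*)$ is nonsingular and $w$ annihilates at $x_*$, then $\{x_{jN}\}$ converges Q-superlinearly to $x_*$. This convergence is Q-quadratic when $H$ is Lipschitz near $x_*$.*

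**Proof.** Fix $\ell$ so that Lemma 6 applies to $w$. Let a period start at $x_k$, with $t=\|x_k-x_*\|$ small. Since $\|g_k\|\le Lt$, its iterates remain in $B(x_*,(1+KL)t)$. Apply (7) with $W=H(x_*)$ and $\varepsilon=\varphi((1+KL)t)$. Together with Lemma 1(b), this gives

$$\|g_{k+N}\|\le\big(\|M_{x_*}(w)\|+C\varphi(Ct)\big)\|g_k\| \tag{8}$$

for a constant $C$.

Choose $t_0>0$ such that (8) holds with a factor at most $\eta$ whenever $t\le t_0$. Suppose that $(1+KL/(1-\eta))\|x_0-x_*\|\le t_0$. By induction, every period starts in $B(x_*,t_0)$, and the steps of period $j$ have total length at most $K\eta^j\|g_0\|$. This proves the first assertion.

If $H(x_*)$ is nonsingular, then $\|g(x)\|$ and $\|x-x_*\|$ are comparable near $x_*$. The remaining assertions follow from (8). □

By Lemma 4, a fixed periodic sequence thus achieves any R-factor above $\sigma_-(x_*)/(\sigma_-(x_*)+\omega)$ under A2, and any positive R-factor under A3. If $S(x_*)\succ0$ and $H$ is Lipschitz, a period of at most $2^n-1$ steps squares the error, up to a constant.

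### 4.2 Adaptive parameters

A positive function $\tau(\cdot)$ on $(0,\infty)$ is *admissible* if $\tau(\gamma)\to0$ as $\gamma\downarrow0$ and

$$\tau(\gamma)\ge\max\{\sqrt\gamma,\ \varphi(\gamma^{3/4})\}\qquad\text{for all small }\gamma. \tag{9}$$

Such a function always exists. If $H$ is Lipschitz on $B(x_*,r)$, then $\tau(\gamma)=\sqrt\gamma$ is admissible, and the rule below involves no problem constants.

**Rule.** Iterations are grouped into cycles, and cycles into stages. The first stage starts at $x_0$. When a stage starts at $x_s$, stop if $g_s=0$. Otherwise set

$$\gamma=\|g_s\|,\qquad\tau=\tau(\gamma),\qquad\ell=\lceil\log\log(3+1/\tau)\rceil,\qquad k=s,$$

and repeat the following cycle.

1. Find a pair $(W,w)$ that globally minimizes
$$q(W,w)=\left(\frac{\|\Pi_w(A_k,W)g_k\|}{\|g_k\|}+\tau^{1/4}\right)^{1/|w|}.$$
Here $w$ ranges over the schedules with at most $\ell$ entries, all in $[1/\ell,\ell]$. The matrix $W$ ranges over the symmetric matrices with
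$$\|W\|\le\ell,\qquad\|Wd_i-y_i\|\le\tau\|d_i\|\quad(s\le i<k). \tag{10}$$
2. Perform $|w|$ iterations of (1) with the parameters in $w$, and increase $k$ by $|w|$.
3. If $\|g_k\|\le\tau^2\gamma$, start a new stage at $x_k$.

The matrix $W$ serves only to select the scalars $\mu_k$. No step is rejected, and $F$ and $J$ are evaluated only at the iterates.

Call a cycle *good* if its matrix $W$ satisfies $\|Wd_i-y_i\|\le\sqrt\tau\,\|d_i\|$ for all steps of that cycle. Call it *bad* otherwise. As $\gamma\downarrow0$ we have $\ell\to\infty$, while the constant in (6) satisfies

$$\log K=O(\ell\log\ell)=o(\log(1/\tau)). \tag{11}$$

**Lemma 7.** *Let A1 hold, let $\tau(\cdot)$ be admissible, and let $\rho(x_*)<\eta<1$. There is $r_0\in(0,r/4)$ such that every stage starting at a point $x_s\in B(x_*,r_0)\setminus X^*$ is well defined and finite, and has the following properties.*

*(a) Its steps have total length at most $\gamma^{4/5}$. Within any cycle, $\|g\|$ grows by a factor of at most $K$.*

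*(b) In every cycle, $H(x_s)$ satisfies (10), and the minimal value $q$ is at most $\eta$.*

*(c) A good cycle with schedule $w$ multiplies $\|g\|$ by at most $q^{|w|}$.*

*(d) At most $2n$ cycles are bad.*

**Proof.** Fix a schedule $w_*$ with $\|M_{x_*}(w_*)\|<\eta^{|w_*|}$, and note that $\gamma\le Lr_0$. By (9) and (11), we can take $r_0$ so small that $\ell\ge L$, that $w_*$ is allowed in Step 1, that $\tau\le1/4$ and $r_0+\gamma^{4/5}\le r/4$, and that

$$\frac{K(K/\eta)^{2n}}{1-\eta}\,\gamma\le\gamma^{4/5}\le\sqrt\tau,\qquad 2K\sqrt\tau\le\tau^{1/4}. \tag{12}$$

The further reductions of $r_0$ below do not depend on the stage or the cycle.

Number the cycles from zero, and suppose that (a)–(d) hold for those before cycle $j$. Then each cycle $i\le j$ starts with a gradient of norm at most

$$(K/\eta)^{2n}\eta^i\gamma. \tag{13}$$

By (12), Lemma 6 applies to cycle $j$ for any allowed schedule, and (a) holds through that cycle. By (9), all steps through cycle $j$ then satisfy

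$$\|H(x_s)d_i-y_i\|\le\varphi(\gamma^{4/5})\|d_i\|\le\tau\|d_i\|. \tag{14}$$

In particular, $H(x_s)$ is feasible in Step 1, and a minimizer exists by compactness. Apply Lemma 1(b) with $z=x_*$ and $t=r_0+\gamma^{4/5}$. For small $r_0$ it gives $q\le q(H(x_s),w_*)\le\eta$, which is (b).

If the cycle is good, apply (7) with $\varepsilon=\sqrt\tau$. By (12) and (13), the prediction error is at most $\tau^{1/4}\|g_k\|$. This proves (c).

To prove (d), suppose that cycle $j$ is the $(2n+1)$-st bad cycle. For the $i$-th bad cycle, let $W_i$ be its matrix and put $D_i=W_i-H(x_s)$. Let $u_i$ be the unit vector along a step that makes this cycle bad. By (10) and (14),

$$\|D_i\|\le2\ell,\qquad\|D_iu_h\|\le2\tau\quad(h<i),\qquad\|D_iu_i\|\ge\sqrt\tau-\tau\ge\tfrac12\sqrt\tau.$$

Set $Z_i=\tau^2I+\sum_{h<i}u_hu_h^T$ for $1\le i\le2n+2$. For $i\le2n+1$ we obtain

$$\frac\tau4\le\|D_iu_i\|^2\le\|D_iZ_iD_i^T\|\;u_i^TZ_i^{-1}u_i\le4(\ell^2+2n)\tau^2\,u_i^TZ_i^{-1}u_i .$$

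Since $\det Z_{i+1}=(1+u_i^TZ_i^{-1}u_i)\det Z_i$, it follows that

$$\big(16(\ell^2+2n)\tau\big)^{-(2n+1)}\le\frac{\det Z_{2n+2}}{\det Z_1}\le(2n+2)^n\tau^{-2n}.$$

This bounds $1/\tau$ by a fixed polynomial in $\ell$, which is impossible for small $r_0$. The induction is complete.

Finally, (13) shows that the test in Step 3 is eventually met. □

The rule matches the best linearized factor at the point to which it converges.

**Theorem 2.** *Let A1 hold, let $\tau(\cdot)$ be admissible, and suppose that $\rho(x_*)<1$. If $x_0$ is close enough to $x_*$, the rule either stops at a stationary point or generates a sequence converging to some $z\in X^*$. In the latter case,*

$$\|z-x_0\|\le3\|g_0\|^{4/5},\qquad\limsup_{k\to\infty}\|x_k-z\|^{1/k}\le\rho(z).$$

*If some schedule annihilates at $z$, the number of iterations per stage is bounded.*

**Proof.** Let stage $j$ start at index $s_j$, with quantities $\gamma_j,\tau_j,\ell_j,K_j$. Put $T_j=s_{j+1}-s_j$.

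*Convergence.* Take $x_0$ with $\|x_0-x_*\|+3\|g_0\|^{4/5}\le r_0$. Step 3 gives $\gamma_{j+1}\le\tau_j^2\gamma_j\le\gamma_j/2$. By Lemma 7(a) and induction, all stages start in $B(x_*,r_0)$ and the total length of the steps is finite. If the rule does not stop, then $x_k\to z\in X^*\cap B(x_*,r_0)$, and

$$\|x_k-z\|\le\sum_{i\ge j}\gamma_i^{4/5}\le3\gamma_j^{4/5}\qquad(k\ge s_j). \tag{15}$$

Fix any schedule $w$. For large $j$ it is allowed in Step 1, and $\varphi(6\gamma_j^{4/5})\le\varphi(\gamma_j^{3/4})\le\tau_j$. Apply Lemma 1(b) at $z$, using (15). For all large $j$, every cycle of stage $j$ has

$$q\le q(H(x_{s_j}),w)\le\big(\|M_z(w)\|+2\tau_j^{1/4}\big)^{1/|w|}. \tag{16}$$

*Rate.* There is nothing to prove if $\rho(z)\ge1$. Otherwise, fix $\zeta\in(\rho(z),1)$ and $\theta\in(0,1)$. By (16), $q\le\zeta$ in all late stages.

At any iterate of such a stage, the bad cycles and the current cycle account for at most $(2n+1)\ell_j$ steps. Together they increase $\|g\|$ by a factor of at most $K_j^{2n+1}$. Hence

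$$\|g_k\|\le\Gamma_j\zeta^{k-s_j}\gamma_j\quad(s_j\le k\le s_{j+1}),\qquad\Gamma_j:=(K_j\zeta^{-\ell_j})^{2n+1}.$$

By (9) and (11), $\ell_j\Gamma_j\le\tau_j^{-2\theta}\le\gamma_j^{-\theta}$ for large $j$. Combining the last display with Step 3, we find

$$\frac{\gamma_{j+1}}{\gamma_j}\le\min\{\Gamma_j\zeta^{T_j},\tau_j^2\}\le(\Gamma_j\zeta^{T_j})^{1-\theta}\tau_j^{2\theta}\le\zeta^{(1-\theta)T_j}.$$

Thus $\gamma_j=O(\zeta^{(1-\theta)s_j})$. For $s_j\le k<s_{j+1}$, it follows that

$$\|d_k\|\le\ell_j\|g_k\|\le\zeta^{k-s_j}\gamma_j^{1-\theta}=O\big(\zeta^{(1-\theta)^2k}\big).$$

Summation gives the same order for $\|x_k-z\|$. Now let $\theta\downarrow0$ and $\zeta\downarrow\rho(z)$.

*Length of the stages.* Let $w$ annihilate at $z$, and put $N=|w|$. In late stages, (16) gives $q\le\tau_j^{1/(5N)}$. Any selected schedule $w'$ satisfies $q\ge\tau_j^{1/(4|w'|)}$, so $|w'|\le2N$.

Let $T'$ count the steps in the good cycles that precede the last cycle of stage $j$. The gradient norm exceeds $\tau_j^2\gamma_j$ when that last cycle begins. Therefore

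$$\tau_j^2<K_j^{2n}\tau_j^{T'/(5N)}.$$

By (11), $T'\le11N$ for large $j$. Hence $T_j\le11N+2N(2n+1)$ for large $j$. □

We can now state the main result.

**Theorem 3.** *Let $F$ be twice continuously differentiable and let A1 hold. Run (1) with the rule above and an admissible $\tau(\cdot)$. If A2 or A3 holds and $x_0$ is close enough to $x_*$, the method either stops at a stationary point or converges to some $z\in X^*$. In the latter case:*

*(a) Under A2, and in particular if $x_*$ is a local minimizer,*

$$\limsup_{k\to\infty}\|x_k-z\|^{1/k}\le\frac{\sigma_-(z)}{\sigma_-(z)+\omega}.$$

*The convergence is therefore R-superlinear if $S(z)\succeq0$.*

*(b) Under A3, the convergence is R-superlinear. If $H$ is Lipschitz on $B(x_*,r)$ and $\tau(\gamma)=\sqrt\gamma$, there is an integer $T$, which may depend on the run, such that*

$$\|x_k-z\|\le3\,\|g_0\|^{\frac25\,2^{k/T}}\qquad\text{for all }k.$$

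*The R-order is then at least $2^{1/T}>1$.*

**Proof.** In both cases Lemma 4 gives $\rho(x_*)<1$, so Theorem 2 applies. It also shows that $z$ is arbitrarily close to $x_*$ when $x_0$ is.

Under A2, Lemma 1(a) gives $H(z)\succeq0$. Part (a) then follows from Lemma 4(a).

Under A3, Lemmas 5(b) and 4(b) provide a schedule that annihilates at $z$. Thus $\rho(z)=0$, and all stages have at most some number $T$ of iterations. With $\tau(\gamma)=\sqrt\gamma$, Step 3 gives $\gamma_{j+1}\le\gamma_j^2$, so $\gamma_j\le\|g_0\|^{2^j}$. An index $k$ in stage $j$ satisfies $j>k/T-1$, and (15) completes the proof. □

**Remark 3.** Theorems 1 and 4 of [1] contract the distance to $X^*$ by a factor $\eta>2\sigma/\omega$ per step. Under their hypotheses, Theorem 3(a) gives an R-factor of at most $\sigma/(\sigma+\omega)$, and this bound remains valid for every size of $\sigma$. Our rule need not reduce the error at each step. When $S$ vanishes on the stationary set, we obtain R-superlinear convergence, but we do not recover the Q-orders of [1, Theorems 2 and 3].

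## 5 Illustrative examples

All residual functions below are smooth. In Examples 2–4, subscripts on $x$ denote coordinates.

### Example 1: the factor cannot be improved

For $\omega,\sigma>0$ and $x\in\mathbb R$, let

$$F(x)=\big(\sqrt{\omega+\sigma}\,x,\ \ 1-\sigma x^2/2\big).$$

Then $g(x)=\omega x+\sigma^2x^3/2$. Thus $X^*=\{0\}$, A1 holds with constant $\omega$, A2 holds, and $\sigma_-(0)=\sigma$. For every $\mu_k>0$ and $x_k\ne0$,

$$\frac{x_{k+1}}{x_k}=\frac{\sigma+\sigma^2x_k^2/2+\mu_k}{\omega+\sigma+\sigma^2x_k^2+\mu_k}\ge\frac{\sigma}{\omega+\sigma+\sigma^2x_k^2}.$$

Every LM sequence converging to zero from $x_0\ne0$ therefore has R-factor at least $\sigma/(\sigma+\omega)$, however its positive parameters are chosen. So the bound in Theorem 3(a) is sharp.

### Example 2: a minimizer with an indefinite second-order term

Let

$$F(x)=\big(x_1+3x_2,\ \ 1+(5x_1^2-2x_2^2)/2\big).$$

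At the origin, $J$ has rank one, $S=\operatorname{diag}(5,-2)$, and $H=\begin{pmatrix}6&3\\3&7\end{pmatrix}\succ0$. Hence A1 holds, and A3 follows from Lemma 5(a)(ii) and Remark 2. We compute

$$M(5)=\frac7{25}\begin{pmatrix}0&0\\-1&2\end{pmatrix},\qquad M(1)=\frac1{11}\begin{pmatrix}-40&12\\-9&6\end{pmatrix},\qquad M(5)M(1)M(5)=0.$$

By Theorem 1, repeating the parameters $5,1,5$ gives local three-step quadratic convergence.

Now replace the residual $x_1+3x_2$ by the two residuals $x_1$ and $3x_2$. We still have $H\succ0$ and $S\not\preceq A=\operatorname{diag}(1,9)$. However, the axis $x_1=0$ is now invariant under (1). On it, the iteration is that of Example 1 with $\omega=7$ and $\sigma=2$, so no R-factor below $2/9$ is possible. Irreducibility therefore cannot be dropped from Lemma 5(a)(ii).

### Example 3: convergence to a saddle point

Let

$$F(x)=\big(x_1+x_2,\ \ 1+(11x_1^2-x_2^2)/2\big).$$

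The origin is a nondegenerate saddle point, with $H=\begin{pmatrix}12&1\\1&0\end{pmatrix}$. Here

$$M(11)=\frac{12}{143}\begin{pmatrix}0&0\\-1&12\end{pmatrix},\qquad M(\tfrac13)=\frac47\begin{pmatrix}-32&24\\-3&4\end{pmatrix}.$$

The origin is irreducible by Remark 2, and $M(\frac13)$ has negative trace. Thus A3 holds.

The range of $M(11)$ is spanned by $(0,1)^T$. The matrix $M(\frac13)^2$ maps this vector to a multiple of $(12,1)^T$, which spans the kernel of $M(11)$. Repeating $11,\frac13,\frac13,11$ therefore gives four-step quadratic convergence to the saddle point from a full neighborhood.

### Example 4: two problems from [1]

For $c\ne0$, let

$$F(x)=(c\cos x_1-x_2\sin x_1,\ \ c\sin x_1+x_2\cos x_1).$$

The choice $c=1/9$ is Example 3 of [1], where a linear rate is obtained. Since $f=(c^2+x_2^2)/2$, the minimizers form the line $x_2=0$, and A1 holds with $\omega=1$. On this line, $M_z(\mu)$ is the scalar

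$$1-\frac{\mu+c^2}{\mu(\mu+1+c^2)},$$

which is negative for small $\mu$. Theorem 3(b) gives an R-order above one, for every size $|c|$ of the residue.

Example 4 of [1], which lies outside the convergence theory of that paper, is

$$F(x)=(x_2-x_1^2-1,\ \ x_2+x_1^2+1).$$

At the origin, $H=\operatorname{diag}(4,2)$ and $S=\operatorname{diag}(4,0)\succeq0$. Theorem 3(a) gives R-superlinear convergence.

## 6 Conclusions and future perspectives

For $C^2$ residual functions under a gradient error bound, the best worst-case R-factor of the LM iteration near minimizers, over all choices of positive parameters, is $\sigma_-/(\sigma_-+\omega)$. At overshooting stationary points, suitable parameters give R-superlinear convergence even when $S$ is large or indefinite. One rule achieves both rates using only $F$ and $J$ at the iterates.

These results describe what the LM iteration can attain, and we make no claim of practical efficiency for the rule. Its auxiliary problem is nonconvex, and the neighborhoods given by the proofs may be very small. Our estimates also give no bound on the length of an annihilating schedule outside the setting of Lemma 4(c).

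Two questions remain open. The first is whether the length $2^p-1$ in that lemma can be reduced to a polynomial in $p$. The second is whether an inexpensive rule can reach the same rates.
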